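# The minimax threshold for exact dating of a break in a latent spillover network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study panel regressions in which each outcome depends on the covariates of all $N$ units through a latent network that changes at an unknown date. Okui, Sun and Wang (2025) obtain a super-consistent breakpoint estimator for breaks of fixed size. Even with one link per unit, their rate condition requires $T\gg N^2$. We propose an estimator that does not estimate the network, and we determine the order of the smallest break that can be dated exactly. Suppose that the break is interior, that on average at most $k$ links per unit change, and that $\rho$ measures the cross-sectional dependence of the outcomes. The critical squared break size per unit is then $\rho/N+(k/T)\log(1+\sqrt{\rho T}/k)$. The estimator attains it without knowing $k$ or $\rho$, for non-Gaussian mixing data with fixed effects. No sparsity is needed, and $N$ may be exponentially large in $T$. We prove a matching lower bound, and show that under geometric mixing $T$ must be at least of order $\log N$.

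## 1 Introduction

The productivity of a country or a firm depends on the research of others, through links that are rarely observed. Manresa (2016) proposed to recover such links from panel data by penalized regression. Okui, Sun and Wang (2025), henceforth OSW, allow the links to shift at an unknown date. Their main result, Theorem 4.1, states that a Lasso fit followed by a least squares refinement finds this date exactly with probability approaching one. This super-consistency permits later inference to treat the date as known.

Three restrictions limit the result. First, the panel must be long. If the whole system has $s$ nonzero coefficients, their Assumption 3(i) requires $sN^{c}\log N/\sqrt T\to0$ for some $c>0$. This means $T\gg N^2$ with one link per unit and $T\gg N^4$ for a dense network. Second, the break cannot shrink. Third, each regime must occupy a fixed fraction of the sample. We ask which of these restrictions belong to the problem and which to the method.

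Our approach dates the break directly. We use the two ends of the sample to learn a direction in which the covariance matrix of outcomes and covariates has moved. Each remaining period is then scored along this direction. The direction may be a very poor estimate of the true change, because the score pools $N$ units.

Let $m$ be the squared break size per unit, and let $k$ bound the average number of changed links per unit. Let $\rho$ measure cross-sectional dependence; in standard designs it is the largest eigenvalue of the variance matrix of the outcomes. For an interior break, we bound the probability of a wrong date by a multiple of
$$
\frac{\rho}{Nm}+\frac{\rho}{Tm^2}\exp\Big(-\frac{cTm}{k}\Big),
$$
plus remainders due to tails and serial dependence. Up to the constant $c$, both terms must vanish for any estimator to be uniformly super-consistent. With bounded $\rho$ and serially independent data, a break of fixed size is dated exactly whenever $N,T\to\infty$, at any relative rate and for networks of any density. The results also cover breaks near the ends of the sample.

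These results assume constant second moments of the covariates and no pervasive factor. For designs without these features, we give a second estimator. Its rate condition is implied by that of OSW, and it allows $N$ to be any power of $T$ when the coefficients of each unit have bounded $L_1$-norm.

Our work relates first to exact dating of mean shifts in panels, which goes back to Bai (2010); see also Bhattacharjee, Banerjee and Michailidis (2019). Wang and Shao (2023) give a sufficient condition for serially independent data with dense shifts. The closest study is Reale, Price and Robertson (2026). For sparse mean shifts in Gaussian white noise, they find the exact recovery boundary with sharp constants. They also connect it to sparse classification (Ingster, Pouet and Tsybakov, 2009; Donoho and Jin, 2009).

For $\rho=1$, our threshold is what these papers would suggest if the $N^2$ products $y_{it}x_{jt}$ were independent Gaussian series. The products are, however, functions of only $2N$ variables. They are serially dependent and contain fixed effects, and a lower bound for a mean model does not restrict estimators in a regression. Both bounds therefore need their own proofs. To our knowledge, the threshold for this model, its dependence on $\rho$, and the limit imposed by serial dependence are new.

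A second strand concerns breaks in high-dimensional regressions. The idea of scanning covariances in place of fitted coefficients is due to Cho, Kley and Li (2024), and Cho and Li (2025) extend it to dense changes. They consider one response, and study detection and approximate location. Li (2026) tests for breaks with many responses and a fixed number of regressors. Projection on a soft-thresholded contrast, combined with sample splitting, is from Wang and Samworth (2018).

Section 2 sets out the model and Section 3 the estimator. Section 4 contains the upper and lower bounds. Section 5 treats strong dependence and nonconstant moments, and Section 6 concludes. Proofs are in the appendix.

## 2 Econometric model

Let $y_t,x_t,z_t,u_t\in\mathbb R^N$ stack the outcomes, spillover covariates, private covariates and errors. The benchmark model of OSW is
$$
y_t=\alpha+\Gamma_Bx_t\,\mathbf 1(t\le b^0)+\Gamma_Ax_t\,\mathbf 1(t>b^0)+\delta z_t+u_t,\qquad t=1,\dots,T. \tag{2.1}
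$$
The $N\times N$ matrices $\Gamma_B$ and $\Gamma_A$ contain the spillover effects before and after the break. The scalar $\delta$ is the private effect, and $\alpha$ contains the fixed effects. All are unknown constants. The object of interest is $b^0$.

Put $\Delta=\Gamma_A-\Gamma_B$, $v_t=y_t-Ey_t$, $\xi_t=x_t-Ex_t$ and $\Sigma=E\xi_t\xi_t'$. Under Assumption 1(i) below, $Ev_t\xi_t'$ takes a constant value $M_R$ in regime $R\in\{B,A\}$, and
$$
\Theta:=M_A-M_B=\Delta\Sigma .
$$
The private effect and all unchanged links cancel in $\Theta$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_1$ for the sum of absolute entries. Also, $\langle H,M\rangle=\operatorname{tr}(H'M)$, $\|U\|_{L^p}=(E|U|^p)^{1/p}$ and $x_+=\max(x,0)$.

## 3 Estimation method

Choose an integer $n\ge1$ such that $10n\le b^0\le T-10n$. If the break fraction lies in $[\tau_{\min},1-\tau_{\min}]$, as in OSW, one can take $n=\lfloor\tau_{\min}T/10\rfloor$. Define the blocks
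$$
I_{B,j}=\{(2j-2)n+1,\dots,(2j-1)n\},\ \ j\le5,\qquad I_{A,j}=\{T+1-t:t\in I_{B,j}\},\ \ j\le4 .
$$
Block $I_{R,j}$ lies in regime $R$. These nine blocks and the middle block $\{10n+1,\dots,T-10n\}$ are separated by gaps of at least $n$ periods.

For two blocks $I$ and $J$, let
$$
\hat M(I,J)=\frac1{2n^2}\sum_{s\in I}\sum_{t\in J}(y_s-y_t)(x_s-x_t)' .
$$
Set $\hat M_R^{(1)}=\hat M(I_{R,1},I_{R,2})$, $\hat M_R^{(2)}=\hat M(I_{R,3},I_{R,4})$ and $\hat\Theta^{(j)}=\hat M_A^{(j)}-\hat M_B^{(j)}$. Let $\bar y_R$ be the mean of $y_t$ over $I_{R,3}$, and $\bar x$ the mean of $x_t$ over $I_{B,5}$. The map $\operatorname{soft}_\lambda$ replaces each entry $x$ of a matrix by $\operatorname{sign}(x)(|x|-\lambda)_+$. We set $0/0=0$ and break ties by the smallest index.

**Algorithm 3.1.**

- **Step 1:** For each $\lambda$ in $\Lambda=\{j/\sqrt n:j=0,\dots,\lfloor\sqrt n\rfloor\}$, compute the preliminary direction
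$$
H_\lambda=\operatorname{soft}_\lambda(\hat\Theta^{(1)})\big/\|\operatorname{soft}_\lambda(\hat\Theta^{(1)})\|_F .
$$
- **Step 2:** Let $\hat H$ be the $H_\lambda$ that maximizes $\langle H_\lambda,\hat\Theta^{(2)}\rangle$.
- **Step 3:** Put $\hat w=\hat H'(\bar y_A-\bar y_B)$ and $\hat G=\hat H(I_N-\hat w\hat w'/\|\hat w\|^2)$.
- **Step 4:** Compute
$$
S_t=(y_t-\bar y_B)'\hat G(x_t-\bar x)-\tfrac12\langle\hat H,\hat M_A^{(2)}+\hat M_B^{(2)}\rangle,\qquad
\tilde b=\mathop{\arg\min}_{10n\le b\le T-10n}\ \sum_{t=10n+1}^bS_t .
$$

**Remark 1.** The only input is the trimming length $n$. The estimator is invariant to $\alpha$, so the fixed effects may also be random and correlated with everything else. Step 3 is needed because the break moves $Ey_t$ by $\Delta Ex_t$. This shift may be too small to estimate and still large enough to dominate the score. Removing one direction from $\hat H$ eliminates it at little cost in signal.

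## 4 Asymptotic properties

Fix $K\ge1$ and $d\in(0,1]$, and put $d_0=d/32$. The positive constants $C$ and $c$ depend only on $K$ and $d$. The quantities $n$, $m>0$, $\rho\ge1$ and $k\in\{1,\dots,N\}$ may vary with the sample size.

### 4.1 Super-consistency of the breakpoint estimator

**Assumption 1** (Data).

(i) $Eu_t=0$ and $Eu_tx_t'=0$. The moments $Ex_t$, $Ez_t$, $\Sigma$ and $\operatorname{Cov}(z_t,x_t)$ do not depend on $t$.

(ii) Every entry $U$ of $v_t$ or $\xi_t$ satisfies $\mathbb P(|U|>x)\le\exp\{1-(x/K)^d\}$ for $x>0$.

(iii) The strong mixing coefficients of $(x_t,z_t,u_t)_t$ satisfy $a_N[h]\le K\exp(-h^d/K)$.

(iv) For all $t$, all vectors $w$ and all matrices $H$,
$$
\|w'\xi_t\|_{L^4}\le K\|w\|,\qquad\|w'v_t\|_{L^4}\le K\sqrt\rho\,\|w\|,\qquad\|v_t'H\xi_t-Ev_t'H\xi_t\|_{L^4}\le K\sqrt\rho\,\|H\|_F .
$$

(v) $\lambda_{\min}(\Sigma)\ge1/K$. If $k<N$, also $\max_j\sum_l|\Sigma_{jl}|\le K$.

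Part (i) requires only contemporaneous exogeneity. Part (ii) fixes the scale of the data, and part (iii) is the mixing condition of OSW.

Part (iv) defines $\rho$. Suppose that $\|\Sigma\|$ is bounded and that $(v_t,\xi_t)$ is a linear transformation of independent standardized variables with bounded eighth moments. The moment inequalities of Whittle (1960) then give (iv) with $\rho=\max\{1,\max_t\|\operatorname{Var}(y_t)\|\}$. Thus $\rho$ is bounded if the networks have bounded absolute row and column sums and $\delta z_t+u_t$ has a variance matrix of bounded norm. It grows in the presence of dominant units or common shocks. In part (v), $\Sigma$ is unknown.

**Assumption 2** (Structural break).

(i) $\|\Delta\|_F^2/N\ge m$.

(ii) $\Delta$ has at most $Nk$ nonzero entries.

(iii) $10n\le b^0\le T-10n$.

The break may shrink, and $n/T$ may tend to zero. Part (ii) does not restrict the unchanged links, and it is empty when $k=N$.

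Our bounds also involve the absolute regularity coefficient $\bar a_N[h]$. This is the largest total variation distance, over $t$, between the joint law of the process up to $t$ and from $t+h$ on, and the product of the two marginal laws. It is zero under serial independence. For $N$ independent units that are absolutely regular at a common geometric rate, it is $O(Ne^{-ch})$. Define
$$
\Psi(c)=\frac{\rho}{Nm}+\frac{\rho}{nm^2}\exp\Big(-\frac{cnm}k\Big).
$$

We first show that one of the preliminary directions carries enough signal. Let $\kappa=\max_{\lambda\in\Lambda}\langle H_\lambda,\Theta\rangle$.

**Lemma 4.1.** *Under Assumptions 1 and 2,*
$$
E\min\{1,\rho/\kappa_+^2\}\le C\big\{\Psi(c)+\rho\exp(-cn^{d_0})+\bar a_N[n]\big\}.
$$

The noise in one score is of order $\sqrt\rho$, so it suffices that $\kappa$ be large relative to $\sqrt\rho$. This can hold while $\kappa/\|\Theta\|_F\to0$, that is, while every candidate is nearly orthogonal to the true change.

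**Theorem 4.1.** *Under Assumptions 1 and 2, for all $N$ and $T$,*
$$
\mathbb P(\tilde b\ne b^0)\le C\big\{\Psi(c)+\rho\exp(-cn^{d_0})+\bar a_N[n]\big\}.
$$

For fixed $m$ and bounded $\rho$, the estimator is super-consistent as soon as $N,n\to\infty$ and $\bar a_N[n]\to0$. This includes dense networks with $T=o(N)$. In that case the data involve $\Gamma_B$ and $\Gamma_A$ only through their action on a subspace of dimension $o(N)$.

**Remark 2.** Assumption 1 and the assumptions of OSW are not nested. They allow second moments to vary over time, a case we treat in Section 5. On the other hand, their Assumption 1(v) bounds $\|x_t\|^2$ by a constant, which excludes $N$ covariates with variances bounded away from zero. Our comparisons therefore concern the conditions on $N$, $T$, sparsity and the break.

### 4.2 Lower bounds and the critical break size

Let $\mathcal P$ be the set of Gaussian, serially independent designs that satisfy Assumptions 1 and 2 with $\Sigma=I_N$, $\alpha=0$ and $z_t=0$. Below, $K_0$ is a universal constant, and infima are over all estimators.

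**Theorem 4.2.** *Let $K\ge K_0$, $T>20n$, $m\le1$, $\rho\le N$ and $\max\{k,\sqrt n\}\ge\log(2N)$. Then*
$$
\inf_{\hat b}\sup_{\mathcal P}\mathbb P(\hat b\ne b^0)\ge\frac14\exp\Big(-\frac C{\Psi(3)}\Big)-\frac1N .
$$

The two theorems identify the critical break size
$$
m^*=\frac\rho N+\frac kn\log\Big(1+\frac{\sqrt{\rho n}}k\Big).
$$

**Corollary 4.1.** *Let $N,n\to\infty$.*

*(i) Under Assumptions 1 and 2, if $m/m^*\to\infty$, $\log\rho=o(n^{d_0})$ and $\bar a_N[n]\to0$, then $\mathbb P(\tilde b=b^0)\to1$.*

*(ii) Under the conditions of Theorem 4.2, if $m/m^*\to0$, then $\liminf\inf_{\hat b}\sup_{\mathcal P}\mathbb P(\hat b\ne b^0)\ge1/4$.*

*(iii) Under the conditions of Theorem 4.2 with $k=N$, consider all designs that satisfy Assumptions 1 and 2 and have $\bar a_N[n]$ bounded by a given null sequence. A uniformly super-consistent estimator exists if and only if $\min\{Nm,nm^2\}/\rho\to\infty$.*

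For an interior break and bounded $\rho$, the rate conditions compare as follows. The last column assumes $\bar a_N[n]\to0$.

| Network | OSW | Theorem 4.1 |
|---|---|---|
| Of order $N$ links | $m$ fixed, $T\gg N^2$ | $m\gg 1/N+(\log T)/T$ |
| Of order $N^2$ links | $m$ fixed, $T\gg N^4$ | $m\gg 1/N+1/\sqrt T$ |

In this setting, the only upper limit on $N$ comes from $\bar a_N[n]$. The next result shows that this term cannot be deleted from Theorem 4.1. Let $\mathcal P'$ be the set of Gaussian designs that satisfy Assumptions 1 and 2 with $k=N$ and $m=\rho=1$, and for which $\bar a_N[h]\le\sqrt N\exp(-h^d)$ for all $h$.

**Theorem 4.3.** *Let $K\ge K_0$ and $T>20n$. If $T\to\infty$ and $\log N\ge3T^d$, then*
$$
\liminf\ \inf_{\hat b}\sup_{\mathcal P'}\mathbb P(\hat b\ne b^0)\ge1/2 .
$$

By Theorem 4.1, $\tilde b$ is uniformly super-consistent over $\mathcal P'$ if $N\to\infty$ and $\log N\le n^d$. For interior breaks, the shortest usable panel therefore has length of order $(\log N)^{1/d}$.

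## 5 Strong cross-sectional dependence and nonconstant moments

Assumption 1 excludes a pervasive factor in the covariates and second moments that change over time. For breaks of fixed size, both can be allowed by a variant of the two-step method of OSW.

Let $W_{it}=(1,x_t',z_{it})'$, and let $\beta_{i,R}$ be its coefficient in regime $R$. For a penalty level $\lambda>0$, compute
$$
\hat\beta_{i,R}\in\mathop{\arg\min}_\beta\ \frac1n\sum_{t\in I_{R,1}}(y_{it}-W_{it}'\beta)^2+\lambda|\beta|_1^2 .
$$
Put $\check S_t=1$ if $\sum_i(y_{it}-W_{it}'\hat\beta_{i,R})^2$ is smaller for $R=A$ than for $R=B$, and $\check S_t=-1$ otherwise. Define $\check b$ as in Step 4, with $\check S_t$ in place of $S_t$.

**Assumption 3** (General design).

(i) $EW_{it}u_{it}=0$. The variables $x_{it},z_{it},u_{it}$ obey the tail bound in Assumption 1(ii). Assumptions 1(iii) and 2(iii) hold.

(ii) $EW_{it}W_{it}'\preceq K\,EW_{is}W_{is}'$ for all $i,s,t$.

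(iii) $\max_tE(u_t'\Delta x_t/N)^2\to0$, and $\lim_{\epsilon\downarrow0}\limsup_{N,T}\max_t\mathbb P(\|\Delta x_t\|^2/N\le\epsilon)=0$.

There is no sparsity, compatibility or absolute regularity condition. Part (ii) plays the role of Assumption 2(i) of OSW. The first half of (iii) is weaker than their Assumption 1(i).

The second half of (iii) holds if $\|\Delta x_t\|^2/N$ has mean bounded away from zero, as OSW assume, and concentrates around that mean, as their proof uses. A bound on the mean alone is not enough. If only the links from unit 1 change and $x_{1t}=0$ with probability one half, two adjacent dates can be indistinguishable with that probability.

Let $L=1+N^{-1}\sum_i(|\beta_{i,B}|_1^2+|\beta_{i,A}|_1^2)$.

**Theorem 5.1.** *Under Assumption 3, let $N,n\to\infty$ with $\log N=o(n^{d_0})$, $\lambda\sqrt{n/\log N}\to\infty$ and $L\lambda\log T\to0$. Then $\mathbb P(\check b=b^0)\to1$.*

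For $n\asymp T$, a suitable $\lambda$ exists if $L\sqrt{(\log N)/T}\,\log T\to0$. With bounded $L$, only $\log N=o(T^{d_0})$ is required.

These rate conditions always hold under those of OSW. Their bounded coefficients give $L=O(s)$, and their Assumption 3(i) gives $N=o(T)$ and $sN^c\log N/\sqrt T\to0$. To conclude, use $\log T\le10\log N$ when $T\le N^{10}$, and $s\le4N^2\le4T^{1/5}$ otherwise.

## 6 Conclusion

A break in a latent network can be dated exactly from panels far too short to estimate the network. We have found the order of the critical break size in terms of the panel dimensions, the number of changed links and the strength of cross-sectional dependence.

Two questions remain. The constants in the exponents of Theorems 4.1 and 4.2 differ, so we do not obtain sharp constants like those known for Gaussian mean shifts. Also, the sample splitting in Algorithm 3.1 is designed for the proof and discards data. We have not studied its performance in small panels.

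# Appendix

Constants may change from line to line. Auxiliary lemmas are collected in Appendix F.

## A Properties of the preliminary directions

Apply the definition of $\bar a_N$ successively to the nine gaps, as in Yu (1994). The joint law of the ten blocks is then within $9\bar a_N[n]$, in total variation, of the product of their laws. Lemma 4.1 and Theorem 4.1 bound expectations of $[0,1]$-valued functions of these blocks. Hence, in Appendices A and B, we may take the blocks to be independent and omit the term $\bar a_N[n]$.

By Assumption 1(iv) and (F.1), for every interval $I$ within a block and nonrandom $w$ and $H$,
$$
E\Big(\sum_Iw'\xi_t\Big)^2\le C|I|\|w\|^2,\qquad E\Big(\sum_Iw'v_t\Big)^2\le C\rho|I|\|w\|^2,\qquad\operatorname{Var}\Big(\sum_Iv_t'H\xi_t\Big)\le C\rho|I|\|H\|_F^2. \tag{A.1}
$$
Let $I$ and $J$ be distinct outer blocks in regime $R$, and let bars denote block means. Then
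$$
\hat M(I,J)-M_R=\frac1{2n}\sum_{t\in I\cup J}(v_t\xi_t'-M_R)-\frac12(\bar v_I\bar\xi_J'+\bar v_J\bar\xi_I'). \tag{A.2}
$$
Applying (A.1) to each column of $H$ gives the first bound below. The second follows from (A.1), (A.2) and the independence of $I$ and $J$:
$$
E\|H'\bar v_I\|^2\le C\rho\|H\|_F^2/n,\qquad E\langle H,\hat M(I,J)-M_R\rangle^2\le C\rho\|H\|_F^2/n. \tag{A.3}
$$

*Proof of Lemma 4.1.* Let $\theta=\|\Theta\|_F$ and $F=\hat\Theta^{(1)}-\Theta$. We have
$$
\theta\ge\|\Delta\|_F/K\ge\sqrt{Nm}/K,\qquad|\Theta|_1\le K^2\sqrt{Nk}\,\theta .
$$
For $k<N$, the second bound follows from $|\Delta\Sigma|_1\le K|\Delta|_1\le K\sqrt{Nk}\|\Delta\|_F$. For $k=N$, it is the Cauchy–Schwarz inequality.

Let $\lambda$ be the largest element of $\Lambda$ not exceeding $\lambda^*=\min\{1,\sqrt{m/k}/(4K^3)\}$. Then $\lambda|\Theta|_1\le\theta^2/4$ and $n\lambda^2\ge n\lambda^{*2}/2-1$. Put $Z^2=\sum_{i,j}(|F_{ij}|-\lambda)_+^2$. Soft thresholding moves each entry by at most $\lambda$, and $|\operatorname{soft}_\lambda(\Theta_{ij}+F_{ij})|\le|\Theta_{ij}|+(|F_{ij}|-\lambda)_+$. Therefore
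$$
\langle\operatorname{soft}_\lambda(\hat\Theta^{(1)}),\Theta\rangle\ge\tfrac34\theta^2+\langle F,\Theta\rangle,\qquad\|\operatorname{soft}_\lambda(\hat\Theta^{(1)})\|_F\le\theta+Z .
$$
By (A.3), $|\langle F,\Theta\rangle|>\theta^2/4$ has probability at most $C\rho/(n\theta^2)$. Outside this event, $\kappa\ge\theta^2/\{2(\theta+Z)\}$. Thus
$$
E\min\{1,\rho/\kappa_+^2\}\le\frac{C\rho}{\theta^2}+\frac{C\rho\,EZ^2}{\theta^4}\le\frac{C\rho}{Nm}+\frac{C\rho}{m^2}\max_{i,j}E(|F_{ij}|-\lambda)_+^2. \tag{A.4}
$$

Apply Lemma F.2 to each block sum in (A.2). For integers $1\le p\le n^{d_0}$, the product terms have $L^{2p}$-norm at most $Cp/n$ by independence. Hence $\|F_{ij}\|_{L^{2p}}^2\le C_1p/n$ for a constant $C_1$.

Take $p=\max\{1,\lfloor\min(n\lambda^2/(e^2C_1),n^{d_0})\rfloor\}$. If $p\ge2$, use $(|x|-\lambda)_+^2\le|x|^{2p}/\lambda^{2p-2}$. If $p=1$, use $(|x|-\lambda)_+^2\le x^2$. In both cases,
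$$
E(|F_{ij}|-\lambda)_+^2\le\frac{C_1p}ne^{-2(p-1)}\le\frac Cn\exp\big(-c\min\{nm/k,n^{d_0}\}\big).
$$
Insert this into (A.4). If $nm/k\le n^{d_0}$, we obtain $C\Psi(c)$. Otherwise $m\ge1/n$, and the last term of (A.4) is at most $C\rho n\exp(-cn^{d_0})$. The factor $n$ is absorbed by reducing $c$. ∎

## B Proof of Theorem 4.1

Let $E_1$ and $\mathbb P_1$ be conditional on the four blocks used in Step 1. These blocks determine $\kappa$ and all $H_\lambda$. By Lemma 4.1, it suffices to show that $\mathbb P_1(\tilde b\ne b^0)\le C\rho/\kappa^2$ when $\kappa>0$.

Let $\bar v_R$ be the mean of $v_t$ over $I_{R,3}$, and $\bar\xi$ the mean of $\xi_t$ over $I_{B,5}$. Define $V\ge0$ by
$$
V^2=\sum_{\lambda\in\Lambda}\sum_R\Big\{\langle H_\lambda,\hat M_R^{(2)}-M_R\rangle^2+\|H_\lambda'\bar v_R\|^2\Big\}.
$$
By (A.3), $E_1V^2\le C\rho|\Lambda|/n\le C\rho$. Since $|\langle H_\lambda,\hat\Theta^{(2)}-\Theta\rangle|\le2V$ for every $\lambda$, Step 2 gives
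$$
\kappa-4V\le\langle\hat H,\Theta\rangle\le\kappa. \tag{B.1}
$$

The matrix $\hat H-\hat G$ has rank at most one and Frobenius norm at most one. Assumption 1(iv) therefore gives
$$
|\langle\hat H-\hat G,M_R\rangle|\le\|M_R\|\le K^2\sqrt\rho. \tag{B.2}
$$
Also $\|\hat G\|_F\le1$ and $\|\hat G'\bar v_R\|\le\|\hat H'\bar v_R\|\le V$. The vector $\bar\xi$ is independent of all other blocks, so (A.1) yields
$$
E_1\|\hat G\bar\xi\|^2\le C/n,\qquad E_1(\bar v_R'\hat G\bar\xi)^2\le C\rho/n. \tag{B.3}
$$

Now let $t$ be a middle period in regime $R$. By construction, $\hat G'(\bar y_A-\bar y_B)=0$. Hence the first term of $S_t$ equals $(v_t-\bar v_R)'\hat G(\xi_t-\bar\xi)$ in both regimes. Put $\sigma_A=1$, $\sigma_B=-1$ and
$$
\zeta_t=v_t'\hat G\xi_t-\langle\hat G,M_R\rangle-\bar v_R'\hat G\xi_t-v_t'\hat G\bar\xi .
$$
Since $M_R-(M_A+M_B)/2=\sigma_R\Theta/2$, (B.1) and (B.2) give
$$
S_t=\sigma_R\kappa/2+r_R+\zeta_t,\qquad|r_R|\le3V+K^2\sqrt\rho+|\bar v_R'\hat G\bar\xi|,
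$$
where $r_R$ does not depend on $t$. By (B.3), $E_1r_R^2\le C\rho$.

Condition next on all nine outer blocks. By (A.1), the sum of $\zeta_t$ over a middle interval $I$ within one regime has conditional second moment at most $C|I|(\rho+V^2+\rho\|\hat G\bar\xi\|^2)$. Let $\zeta_R^*$ be the maximum, over $h$, of the absolute average of $\zeta_t$ over the $h$ middle periods of regime $R$ nearest the break. Set it to zero if there are none. Lemma F.1 and (B.3) give $E_1\zeta_R^{*2}\le C\rho$.

If $\tilde b>b^0$, then $\sum_{t=b^0+1}^{\tilde b}S_t\le0$. If $\tilde b<b^0$, then $\sum_{t=\tilde b+1}^{b^0}S_t\ge0$. Either event forces $|r_R|+\zeta_R^*\ge\kappa/2$ for some $R$. By Markov's inequality, this has conditional probability at most $C\rho/\kappa^2$. ∎

## C Proofs of Theorem 4.2 and Corollary 4.1

Write $\operatorname{aff}(P,Q)=\int\sqrt{dP\,dQ}$. Every test between $P$ and $Q$ has average error probability at least $\operatorname{aff}(P,Q)^2/4$. We compare the dates $b=10n$ and $b+1$. The use of a block prior and of the overlap between two posterior draws parallels Reale, Price and Robertson (2026).

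Put $\mu=m/16$, $\eta=\sqrt{\mu/k}$ and $q=\lfloor N/k\rfloor\ge N/(2k)$. Take $k$ disjoint groups of $q$ coordinates. Let $f_1,\dots,f_k$ be independent, with $f_\ell$ uniform over the $2q$ signed coordinate vectors of group $\ell$. Set $g=\eta\sum_\ell f_\ell$, so that $\|g\|^2=\mu$.

Let $P_g$ be the law of $(x,g'x+\varepsilon)$, where $(x,\varepsilon)$ is standard normal. Let $Q=\mathcal N(0,I_N)\otimes\mathcal N(0,1+\mu)$.

**Lemma C.1.** *Draw $g$ as above, and let $\mathcal D$ consist of $\nu\ge1$ independent draws from $P_g$. Let $P^{\mathcal D}=E[P_g\mid\mathcal D]$. Then*
$$
E\chi^2(P^{\mathcal D}\|Q)\le C\frac{\nu\mu^2}N\exp(4\nu\mu/k).
$$

*Proof.* Let $h_j$ be the orthonormal Hermite polynomials. Mehler's formula gives
$$
\frac{dP_g}{dQ}(x,y)=\sum_{j\ge0}\Big(\frac\mu{1+\mu}\Big)^{j/2}h_j\Big(\frac{g'x}{\sqrt\mu}\Big)h_j\Big(\frac y{\sqrt{1+\mu}}\Big).
$$
Hence $\int dP_g\,dP_{\tilde g}/dQ=(1-\varrho)^{-1}$, where $\varrho=g'\tilde g/(1+\mu)$ and $|\varrho|\le1/16$. Let $g$ and $\tilde g$ be independent posterior draws given $\mathcal D$. Then
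$$
E\chi^2(P^{\mathcal D}\|Q)=E\frac\varrho{1-\varrho}\le E\varrho+2E\varrho^2 .
$$

Write $g'\tilde g=\eta^2\sum_\ell O_\ell$, with $O_\ell=f_\ell'\tilde f_\ell\in\{0,\pm1\}$. Let $f_{-\ell}$ collect the other groups, and let $|f_\ell|$ be the entrywise absolute value. Define
$$
\pi_-=E\big\|E[f_\ell\mid\mathcal D,f_{-\ell}]\big\|^2,\qquad\pi_+=E\big\|E[\,|f_\ell|\mid\mathcal D,f_{-\ell}]\big\|^2 .
$$
Given $(\mathcal D,f_{-\ell},\tilde f_{-\ell})$, the vectors $f_\ell$ and $\tilde f_\ell$ are independent, and $O_{\ell'}$ is known for $\ell'\ne\ell$. By Cauchy–Schwarz, $|EO_\ell|\le\pi_-$, $|EO_\ell O_{\ell'}|\le\pi_-$ and $EO_\ell^2\le\pi_+$. Thus
$$
E\chi^2(P^{\mathcal D}\|Q)\le(\mu+2\mu^2)\pi_-+2\mu^2\pi_+/k. \tag{C.1}
$$

Given $f_{-\ell}$, subtract its contribution from the responses. What remains is $Y=\pm\eta X_J+\varepsilon\in\mathbb R^\nu$. Here $X_1,\dots,X_q$ are the regressors of group $\ell$, and $J$ and the sign are uniform. Put
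$$
s_j=\eta^2\|X_j\|^2,\qquad\bar s=\frac1q\sum_js_j,\qquad L_{j\pm}=e^{\pm\eta X_j'Y-s_j/2},\qquad\bar L=\frac1{2q}\sum_j(L_{j+}+L_{j-}).
$$
Let $E_0$ refer to the law under which $Y$ is standard normal and independent of the $X_j$. The true law has density $\bar L$ with respect to it, and the posterior probabilities are $L_{j\pm}/(2q\bar L)$. Hence
$$
\pi_\pm=\sum_jE_0\frac{(L_{j+}\pm L_{j-})^2}{4q^2\bar L}.
$$
Jensen's inequality gives $\bar L\ge e^{-\bar s/2}$. Integrating over $Y$, we obtain
$$
\pi_-\le q^{-1}E[\sinh(s_1)e^{\bar s/2}],\qquad\pi_+\le q^{-1}E[\cosh(s_1)e^{\bar s/2}].
$$
Since $\eta^2\le1/16$, we have $\|e^{\bar s/2}\|_{L^3}\le\|e^{s_1}\|_{L^3}=(1-6\eta^2)^{-\nu/6}\le e^{2\nu\eta^2}$. Also $\|s_1\|_{L^3}\le C\nu\eta^2$. Hölder's inequality, with $\sinh s\le se^s$ and $\cosh s\le e^s$, gives
$$
\pi_-\le Cq^{-1}\nu\eta^2e^{4\nu\eta^2},\qquad\pi_+\le q^{-1}e^{4\nu\eta^2}.
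$$
Substitute into (C.1) and use $kq\ge N/2$. ∎

*Proof of Theorem 4.2.* Divide the units into $r=\lceil N/\lfloor\rho\rfloor\rceil\le\min\{N,4N/\rho\}$ clusters, each of size at most $\rho$. Units in cluster $l$ share a vector $g_l$ with $\|g_l\|^2=\mu$, and share errors $\varepsilon_{lt}$. All $x_{jt}$ and $\varepsilon_{lt}$ are independent standard normal. Let $G$ be the $r\times N$ matrix with rows $g_l'$.

In both constructions below, $\|\Delta\|_F^2=Nm$, each row of $\Delta$ has at most $k$ nonzero entries, and
$$
\operatorname{Var}(y_{it})\le17,\qquad\|\operatorname{Var}(y_t)\|\le16\rho(2+\|G\|^2).
$$
So the design belongs to $\mathcal P$ whenever $\|G\|$ is below a universal constant, provided $K_0$ is large enough.

*First construction.* Let $g_l$ be $\sqrt\mu$ times the $l$th coordinate vector. For $i$ in cluster $l$ and $t$ in regime $R$, set $y_{it}=2(\sigma_Rg_l'x_t+\varepsilon_{lt})$. Then $\|G\|\le1$. The laws under the two dates differ only in period $b+1$, and their affinity is
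$$
E\exp\Big(-\frac\mu2\sum_{l\le r}x_{l,b+1}^2\Big)=(1+\mu)^{-r/2}.
$$
The minimax error is therefore at least
$$
\tfrac14\exp(-CNm/\rho). \tag{C.2}
$$

*Second construction.* Suppose that $m\log(2N)\le k$. Draw the $g_l$ independently from the prior of Lemma C.1, and set
$$
y_{it}=4(g_l'x_t+\varepsilon_{lt})\quad(t\le b^0),\qquad y_{it}=4\sqrt{1+\mu}\,\varepsilon_{lt}\quad(t>b^0).
$$

We first bound $\|G\|$. The number of nonzero entries in a column is binomial with mean at most $2k$. By Chernoff's bound, all these numbers are at most $4k+2\log(2N)$, except with probability $1/(2N)$. On that event, all rows and columns of $G$ have norm at most one.

Given the support, the signs of the entries are independent. We use Corollary 3.12 of Bandeira and van Handel (2016). It concerns a symmetric $D\times D$ matrix with independent symmetrically distributed entries on and above the diagonal. If the entries are bounded by $\eta$ and the variances in each row sum to at most one, its norm exceeds $3+x$ with probability at most $D\exp(-cx^2/\eta^2)$, for a universal $c$. Apply this to the symmetric dilation of $G$, with $D\le2N$ and $x=C\eta\sqrt{\log(2N)}\le C$. Altogether, the design lies in $\mathcal P$ with prior probability at least $1-1/N$.

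Now mix over the prior. Given the covariates $X$, the clusters are independent and identically distributed. Let $A(X)$ be the conditional affinity for one cluster. The total affinity is $EA(X)^r\ge\{EA(X)\}^r$.

For one cluster, let $\mathcal D$ be the first $b$ observations. Given $\mathcal D$, observation $b+1$ has law $Q$ under date $b$ and law $P^{\mathcal D}$ under date $b+1$. Later observations are independent draws from $Q$ in both cases. Jensen's inequality gives $\operatorname{aff}\ge(1+\chi^2)^{-1/2}\ge e^{-\chi^2/2}$, and then
$$
EA(X)=E\operatorname{aff}(P^{\mathcal D},Q)\ge\exp\{-E\chi^2(P^{\mathcal D}\|Q)/2\}.
$$
By Lemma C.1 with $\nu=10n$, the minimax error is at least
$$
\frac14\exp\Big(-C\frac{nm^2}\rho e^{3nm/k}\Big)-\frac1N. \tag{C.3}
$$

Finally, suppose that $m\log(2N)>k$. Then $k<\log(2N)$, so $n\ge\log^2(2N)$ and $nm/k>\log(2N)$. This gives $nm^2e^{3nm/k}\ge Nm$, so (C.3) follows from (C.2). Both bounds thus hold in all cases, and the larger one gives the theorem. ∎

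**Remark 3.** The second construction changes the error variance at the break. With $T$ in place of $n$, errors that are i.i.d. over time suffice. Use the random $g_l$ in the first construction. After sign changes, the $T-1$ undisputed periods form $\mathcal D$, and period $b+1$ has law $P^{\mathcal D}$ or its reflection in $y$. The Hellinger triangle inequality through $Q$ gives $1-EA(X)\le2E\chi^2$. Concavity of the affinity gives $EA(X)\ge(1+\mu)^{-1/2}\ge1/2$. Hence $EA(X)\ge\exp(-4E\chi^2)$, and Lemma C.1 applies as before.

*Proof of Corollary 4.1.* Put $x=nm/k$ and $\tau=\sqrt{\rho n}/k$. The second term of $\Psi(c)$ is $\tau^2x^{-2}e^{-cx}$. We use $\tau/(1+\tau)\le\log(1+\tau)\le\tau/\sqrt{1+\tau}$.

If $m\ge Dm^*$ with $cD\ge2$, then $x\ge D\log(1+\tau)$, and $\Psi(c)\le D^{-1}+D^{-2}$. This proves (i).

If $m\le\epsilon m^*$ with $\epsilon\le1/6$, then $m\le2\epsilon\rho/N$ or $x\le2\epsilon\log(1+\tau)$. In either case $\Psi(3)\ge1/(2\epsilon)$. This proves (ii).

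For (iii), let $k=N$. If $nm\le N$, the exponential in $\Psi(c)$ is at least $e^{-c}$. Otherwise $\rho/(nm^2)\le\rho/(Nm)$. So $\Psi(c)\asymp\rho/\min\{Nm,nm^2\}$ for each fixed $c$. Since $m\le1$, also $\rho\exp(-cn^{d_0})\le C\rho/(nm^2)$. Now apply Theorems 4.1 and 4.2. ∎

## D Proof of Theorem 4.3

Compare the dates $b=10n$ and $t_0=b+1$. Let the $x_{jt}$ be independent standard normal, with $\alpha=0$ and $z_t=0$. Let $\Gamma_A=-\Gamma_B$ have independent $\mathcal N(0,1/N)$ entries. With prior probability tending to one, $\|\Gamma_A\|\le3$ and $\|\Delta\|_F^2\ge N$.

Put $w=e^{-T^d}/(2\sqrt T)$. Draw $\omega\in\mathbb R^T$ with $\omega_{t_0}=0$ and the other entries independent and uniform on $[-w,w]$. Given $\omega$, the error paths $(u_{i1},\dots,u_{iT})$ are independent across units and independent of the covariates and $\Gamma_A$. Their law is $\mathcal N(0,\Omega)$, where
$$
\Omega=I_T+e_{t_0}\omega'+\omega e_{t_0}'
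$$
and $e_{t_0}$ is a coordinate vector. Note that $\|\Omega-I_T\|=\|\omega\|\le e^{-T^d}/2$.

We check the mixing conditions for fixed $\omega$. For jointly Gaussian families, the strong mixing coefficient is at most the largest correlation between linear combinations (Kolmogorov and Rozanov, 1960). Hence $a_N[h]\le\|\omega\|/(1-\|\omega\|)\le e^{-h^d}$ for $h\le T$.

The mutual information between past and future is at most the Kullback–Leibler divergence of the whole process from the standard normal law. This divergence is $-(N/2)\log(1-\|\omega\|^2)\le N\|\omega\|^2$. Pinsker's inequality gives $\bar a_N[h]\le\sqrt Ne^{-h^d}$. The design thus lies in $\mathcal P'$ with prior probability tending to one.

Let $\sigma_t=-1$ for $t\le b^0$ and $\sigma_t=1$ otherwise, and integrate out $\Gamma_A$. Given the covariates and $\omega$, the outcome paths are independent centered normal vectors with covariances $\Omega_{st}+\sigma_s\sigma_tx_s'x_t/N$. The two dates differ only in $\sigma_{t_0}$. The covariance matrix depends on $(\omega,\sigma_{t_0})$ only through
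$$
\big(\omega_t+\sigma_{t_0}\sigma_tx_t'x_{t_0}/N\big)_{t\ne t_0}.
$$
Given the covariates, the two laws of this vector are uniform on translated cubes. Their total variation distance is at most $\sum_{t\ne t_0}|x_t'x_{t_0}|/(Nw)$. Taking expectations, the distance between the two mixture laws of the data is at most
$$
\frac T{w\sqrt N}\le2T^{3/2}e^{-T^d/2}\to0 .
$$
The average error of any test between the two dates is therefore at least $1/2-o(1)$. ∎

## E Proof of Theorem 5.1

We first bound the prediction error, following the persistence argument of Greenshtein and Ritov (2004). Consider all products of two entries of $(1,x_t',z_t',u_t')$. Let $\mathcal E_R$ be the event that their averages over $I_{R,1}$ are within $\lambda/8$ of their expectations. Lemma F.2 with $p=\lceil\log N\rceil$ gives
$$
\mathbb P(\mathcal E_R^c)\le(3N+1)^2\{Cp/(n\lambda^2)\}^p\to0 .
$$

Fix $R$. Put $D_i=\hat\beta_{i,R}-\beta_{i,R}$ and $Q_i=n^{-1}\sum_{t\in I_{R,1}}EW_{it}W_{it}'$. On $\mathcal E_R$, comparing the objective at $\hat\beta_{i,R}$ and $\beta_{i,R}$ gives
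$$
D_i'Q_iD_i+\lambda|\hat\beta_{i,R}|_1^2\le\lambda|\beta_{i,R}|_1^2+\tfrac\lambda8\big(|D_i|_1^2+2|D_i|_1\big).
$$
Using $|\hat\beta_{i,R}|_1^2\ge|D_i|_1^2/2-|\beta_{i,R}|_1^2$ and $2|D_i|_1\le|D_i|_1^2+1$, we obtain
$$
D_i'Q_iD_i+\tfrac\lambda4|D_i|_1^2\le2\lambda(1+|\beta_{i,R}|_1^2). \tag{E.1}
$$

For a middle period $t$, let $e_{R,t}^2=N^{-1}\sum_i(W_{it}'D_i)^2$. The variables $\mathbf 1_{\mathcal E_R}D_{ij}D_{il}$ are bounded by (E.1). They depend only on $I_{R,1}$, which lies on one side of $t$ at distance more than $n$. Apply the covariance inequality of Appendix F to each of the $(N+2)^2$ terms in $(W_{it}'D_i)^2$, and then use Assumption 3(ii):
$$
E\mathbf 1_{\mathcal E_R}e_{R,t}^2\le CL\big\{\lambda+N^2a_N[n]^{1/2}\big\}\le CL\lambda \tag{E.2}
$$
for large $n$. The last step uses $\log N=o(n^{d_0})$ and $\lambda\ge n^{-1/2}$.

Fix $\epsilon>0$. Let $J_t$ be the indicator that at least one of the following fails:
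$$
\|\Delta x_t\|^2/N>\epsilon,\qquad|u_t'\Delta x_t|/N\le\epsilon/4,\qquad\|u_t\|^2/N\le\epsilon^{-2}.
$$
Put $p_\epsilon=\max_tEJ_t$. Assumption 3 and Markov's inequality give $\lim_{\epsilon\downarrow0}\limsup p_\epsilon=0$.

At the true coefficients, the residual vector is $u_t$ for the correct regime and $u_t\pm\Delta x_t$ for the other. If $J_t=0$, then
$$
\frac{\|u_t\pm\Delta x_t\|-\|u_t\|}{\sqrt N}\ge\epsilon':=\sqrt{\epsilon^{-2}+\epsilon/2}-\epsilon^{-1}>0 .
$$
Estimation changes the left side by at most $e_{A,t}+e_{B,t}$. So the indicator that $\check S_t$ has the wrong sign is at most $J_t+2(e_{A,t}^2+e_{B,t}^2)/\epsilon'^2$.

If $\check b\ne b^0$, then for some $h$, at least half of the $h$ signs nearest the break on one side are wrong. By (F.1) and Lemma F.1, the largest average of $J_t$ over such stretches has expectation at most $Cp_\epsilon^{1/4}$. For nonnegative numbers $c_j$, $\max_hh^{-1}\sum_{j\le h}c_j\le\sum_jc_j/j$. Combining these facts with (E.2) and Markov's inequality gives
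$$
\mathbb P(\check b\ne b^0)\le\mathbb P(\mathcal E_A^c)+\mathbb P(\mathcal E_B^c)+Cp_\epsilon^{1/4}+CL\lambda(\log T)/\epsilon'^2 .
$$
Let $N,n\to\infty$, and then $\epsilon\downarrow0$. ∎

## F Useful lemmas

Let $U$ and $U'$ be measurable with respect to a past and a future that are $h$ periods apart. By Hall and Heyde (1980, Theorem A.5 and Corollary A.2),
$$
|\operatorname{Cov}(U,U')|\le4a_N[h]\,\|U\|_{L^\infty}\|U'\|_{L^\infty},\qquad|\operatorname{Cov}(U,U')|\le8a_N[h]^{1/2}\|U\|_{L^4}\|U'\|_{L^4}.
$$
Suppose each $U_t$ is a centered function of $(x_t,z_t,u_t)$. Under Assumption 1(iii), it follows that for every interval $I$,
$$
E\Big(\sum_{t\in I}U_t\Big)^2\le C|I|\max_t\|U_t\|_{L^4}^2. \tag{F.1}
$$

The next two lemmas are standard in type. The first uses the Rademacher–Menshov argument and the second uses Bernstein's blocks.

**Lemma F.1.** *If $E(\sum_{t\in I}\zeta_t)^2\le D|I|$ for all intervals $I$, then $E\max_h(h^{-1}\sum_{t\le h}\zeta_t)^2\le CD$.*

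*Proof.* Extend the sequence by zeros. For $h\le2^j$, the set $\{1,\dots,h\}$ is a disjoint union of at most $j+1$ dyadic subintervals of $\{1,\dots,2^j\}$. Cauchy–Schwarz and a sum over all such subintervals give $E\max_{h\le2^j}(\sum_{t\le h}\zeta_t)^2\le(j+1)^22^jD$. The range $2^{j-1}<h\le2^j$ therefore contributes at most $4(j+1)^22^{-j}D$, which is summable. ∎

**Lemma F.2.** *Let Assumption 1(iii) hold. Let $U_t$ be centered functions of $(x_t,z_t,u_t)$ with $\mathbb P(|U_t|>x)\le C\exp(-cx^{d/2})$. For every interval $I$ of length $n$ and every integer $1\le p\le n^{d_0}$,*
$$
\Big\|\sum_{t\in I}U_t\Big\|_{L^{2p}}\le C\sqrt{pn}.
$$

The tail condition covers centered products of two variables that obey the bound in Assumption 1(ii).

*Proof.* Let $\ell=\lceil n^{1/8}\rceil$, and let $U_t^\circ$ be $U_t\mathbf 1(|U_t|\le\ell)$ minus its mean. By Cauchy–Schwarz,
$$
\sum_I\|U_t-U_t^\circ\|_{L^{2p}}\le2\sum_I\|U_t\|_{L^{4p}}\,\mathbb P(|U_t|>\ell)^{1/(4p)}\le Cnp^{2/d}\exp(-cn^{d_0})\le C .
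$$

Cut $I$ into consecutive groups of length $\ell$, the last possibly shorter. Let $Y_j$ be the sum of $U_t^\circ$ over group $j$. Then $|Y_j|\le2\ell^2$, and $\sum_jEY_j^2\le Cn$ by (F.1).

Expand $(\sum_{j\text{ odd}}Y_j)^{2p}$ into at most $n^{2p}$ monomials. In each, separate the distinct groups one at a time with the first covariance inequality. Replacing the $Y_j$ by independent copies then changes the $2p$th moment by at most
$$
8p\,(2n\ell^2)^{2p}K\exp(-n^{d/8}/K)\le C,
$$
because $p\le n^{d/32}$. For independent copies, Bernstein's inequality bounds the $L^{2p}$-norm by $C(\sqrt{pn}+p\ell^2)\le C\sqrt{pn}$. The even groups are treated in the same way. ∎
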